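# Simultaneous Inference Bands for Autocorrelations without Moment Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical simultaneous significance band for a correlogram is justified for iid data with finite variance and a fixed number of lags. We ask what remains if nothing is assumed about the distribution. For every distribution, the band is asymptotically valid at almost all sample sizes $T$, that is, outside a set of logarithmic density zero. The number of lags may grow as $o(\log T\log\log T)$. This rate is sharp, and it narrowly includes the default rule $10\log_{10}T$. Exceptional sample sizes are unavoidable: whenever the number of lags diverges, the size can approach one along a subsequence, even under finite variance. For a fixed number of lags, the guarantee extends to confidence bands for ARMA processes and to significance bands for autoregressive residuals, under only a logarithmic moment.

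*Keywords:* Autocorrelogram, heavy tails, logarithmic density, number of lags, regression residuals.

## 1 Introduction

A correlogram is usually drawn before anything is known about the tails of the data. Hassler, Pohle and Zahn (2025), henceforth HPZ, propose to equip it with simultaneous bands. Their classical significance band tests the hypothesis of independent and identically distributed (iid) observations. It depends only on the sample size $T$, the number of lags $H$ and the level $\alpha$, so it can be added to any plot.

Its justification is narrower than its use in two respects. First, it requires a finite variance. Second, it keeps $H$ fixed, whereas the R function `acf` and the case studies of HPZ use $H=\lfloor10\log_{10}T\rfloor$. We therefore ask: for an arbitrary distribution, at how many sample sizes can the band be wrong, and how does the answer depend on its length?

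Earlier work relaxes either restriction at the price of other tail conditions. The finite-variance theory is due to Anderson and Walker (1964). Davis and Resnick (1985, 1986) allow infinite variance for distributions in a normal or stable domain of attraction. Jirak (2011) lets the number of lags grow at most logarithmically, and Xiao and Wu (2014) allow polynomial growth under moments of order above four. For arbitrary distributions, Dufour and Roy (1985) bound the variance of a sample autocorrelation, which does not justify normal critical values.

We show that no tail condition is needed once a sparse set of sample sizes is discarded. Give the sample size $T$ the weight $1/T$, so that $[N,N^2]$ has weight about $\log N$. The sample sizes in this interval at which the band exceeds its level by a given margin have weight at most a constant times $H/\log(2H)$. The constant depends neither on $N$ nor on the distribution. This leads to the critical length $\log T\log\log T$, which we show to be exact. There is no counterpart for the $t$-test of a mean, which overrejects in all large samples for centred Pareto data with index close to one; see Logan et al. (1973) for the limit law.

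The explanation is that an autocorrelation is built from products. Normality is spoiled by standardized products of order $\sqrt T$, and a given distribution cannot place much of the variance of its products at many different orders. Weighting approximation errors by $1/T$ is familiar from Friedman, Katz and Koopmans (1966), who treat sums with finite variance. Berkes and Dehling (1994) study logarithmic averages for sums with infinite variance. Our new step, Lemma A.2, shows that the denominator of the sample autocorrelation supplies a finite second moment even when the data have no moments.

Section 2 fixes notation. Section 3 treats observed time series, Section 4 regression residuals, and Section 5 concludes. All proofs are in the Appendix.

## 2 Validity at Almost All Sample Sizes

For $S\subset\mathbb N$ let $m(S):=\sum_{T\in S}1/T$. We call $S$ *negligible* if $m(S\cap[1,N])=o(\log N)$, and then say that its complement contains *almost all* sample sizes. Let $z_\tau$ be the standard normal $\tau$-quantile and $\bar\Phi$ the standard normal upper tail probability.

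We use two classical inequalities for centred normal vectors. By Šidák (1967), $P(\max_h|Z_h|\le c)\ge\prod_hP(|Z_h|\le c)$. By Anderson (1955), adding a positive semidefinite matrix to the covariance matrix cannot increase the probability of a convex set $A=-A$.

We say that random vectors $\mathbf V_T$ are *dominated by* $\mathcal N(\mathbf 0,\boldsymbol\Sigma)$ along $\mathcal T\subset\mathbb N$ if
$$\liminf_{T\to\infty,\,T\in\mathcal T}P(\mathbf V_T\in A)\ge P\big(\mathcal N(\mathbf 0,\boldsymbol\Sigma)\in A\big)$$
for every open convex set $A=-A$. Domination carries over to linear images. It is also unaffected by adding $o_p(1)$, since $(1-\epsilon)A+\epsilon A=A$. It can therefore replace asymptotic normality in proving that a symmetric band is valid.

## 3 Inference Bands for Autocorrelations

### 3.1 Significance Bands

For a series $y_1,\dots,y_T$ define
$$\widehat\gamma_y(h):=\frac1T\sum_{t=1}^{T-h}(y_t-\bar y)(y_{t+h}-\bar y),\qquad\widehat\rho_y(h):=\frac{\widehat\gamma_y(h)}{\widehat\gamma_y(0)},$$
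with $0/0:=0$, and let $\widehat{\boldsymbol\rho}_y$ collect the lags $1,\dots,H$. The classical sup-t significance band of HPZ has limits $\pm c_H/\sqrt T$, where $c_H:=z_{(1+(1-\alpha)^{1/H})/2}$. For iid observations with distribution $F$, its size is
$$R_F(T,H):=P\Big(\max_{1\le h\le H}\sqrt T\,|\widehat\rho_y(h)|>c_H\Big).$$

**Proposition 1.** *For all $\alpha\in(0,1)$ and $\epsilon>0$ there is a constant $C$ such that, for every distribution $F$ on $\mathbb R$ and all $N\ge2$ and $H\ge1$,*
$$m\Big\{T\in[N,N^2]:\ \max_{H'\le H}R_F(T,H')>\alpha+\epsilon\Big\}\le C\,\frac{H}{\log(2H)}.$$

**Corollary 1.** *Let $F$ be arbitrary.*

*(i) For fixed $H$ and $\epsilon>0$, it holds that $m\{T\le N:R_F(T,H)>\alpha+\epsilon\}=O(\log\log N)$, uniformly in $F$.*

*(ii) If $H_T=o(\log T\log\log T)$, then $\limsup R_F(T,H_T)\le\alpha$ along a set containing almost all sample sizes.*

### 3.2 The Length of the Band

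Neither the exceptional set nor the two rates in Corollary 1 can be improved away.

**Proposition 2.** *In (i) and (ii), let $H_T<T$ be nondecreasing with $H_T\to\infty$.*

*(i) There is a symmetric $F$ with finite variance such that $\limsup_{T\to\infty}R_F(T,H_T)=1$.*

*(ii) Suppose that $\limsup H_T/(\log T\log\log T)>0$. For every $\epsilon>0$ there is a symmetric $F$ for which $\{T:R_F(T,H_T)\ge1-\epsilon\}$ is not negligible.*

*(iii) For $\alpha=0.1$ there are a symmetric $F$ and $a>0$ such that $m\{T\le N:R_F(T,25)>0.75\}\ge a\log\log N$ for all large $N$.*

Thus a nondecreasing rule for the number of lags is valid at almost all sample sizes for every distribution **if and only if** $H_T=o(\log T\log\log T)$. The default rule meets this condition with only a factor $\log\log T$ to spare. By part (i), finite variance does not make it valid at all sample sizes.

### 3.3 Confidence Bands

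From now on $H$ is fixed. To pass to dependent data, we need more general sets than cubes.

**Proposition 3.** *For every $F$ there is a set $\mathcal T_F$ containing almost all sample sizes with the following property. If the $y_t$ are iid with distribution $F$, then for every $H$ the vector $\sqrt T\,\widehat{\boldsymbol\rho}_y$ is dominated by $\mathcal N(\mathbf 0,\mathbf I_H)$ along $\mathcal T_F$.*

Taking $A$ to be a ball shows that the test of Box and Pierce (1970) is also valid along $\mathcal T_F$, at every level. The same set serves all linear filters of the following kind, which include all causal ARMA models.

**Assumption 1.** *Let $y_t=\mu+\sum_{j\ge0}\psi_j\varepsilon_{t-j}$, where $\psi_0=1$ and $\psi_j=O(\tau^j)$ for some $\tau\in(0,1)$. The $\varepsilon_t$ are iid with a nondegenerate distribution $F$ and $E\log(1+|\varepsilon_t|)<\infty$.*

The logarithmic moment serves only to make such series converge. As in Davis and Resnick (1986), the autocorrelations are defined through the filter: $\gamma(h):=\sum_j\psi_j\psi_{j+|h|}$ and $\rho(h):=\gamma(h)/\gamma(0)$. Under finite variance they are the usual ones. Bartlett's matrix is
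$$\mathbf B:=\sum_{k\ge1}\mathbf a_k\mathbf a_k',\qquad\mathbf a_k:=\big(\rho(k+h)+\rho(k-h)-2\rho(k)\rho(h)\big)_{h=1}^H.$$
The estimator $\widehat{\mathbf B}$ of Mélard and Roy (1987) replaces $\rho(k)$ by $(1-|k|/L)_+\,\widehat\rho_y(|k|)$. Let $q_{1-\alpha}(\boldsymbol\Sigma)$ be the $(1-\alpha)$-quantile of $\max_h|Z_h|/\sqrt{\sigma_{hh}}$ for $\mathbf Z\sim\mathcal N(\mathbf 0,\boldsymbol\Sigma)$. The classical sup-t confidence band of HPZ is
$$CB:=\prod_{h=1}^H\Big[\widehat\rho_y(h)\pm q_{1-\alpha}(\widehat{\mathbf B})\sqrt{\widehat b_{hh}/T}\Big].$$

**Proposition 4.** *Under Assumption 1, $\sqrt T(\widehat{\boldsymbol\rho}_y-\boldsymbol\rho)$ is dominated by $\mathcal N(\mathbf 0,\mathbf B)$ along $\mathcal T_F$. If $L\to\infty$ and $L/T\to0$, then $\widehat{\mathbf B}\stackrel p\to\mathbf B$ and*
$$\liminf_{T\to\infty,\,T\in\mathcal T_F}P(\boldsymbol\rho\in CB)\ge1-\alpha.$$

This covers the bandwidth $L=T^{1/2}$ recommended by HPZ.

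## 4 Regression Residuals

Let $y_t=a+\mathbf x_t'\boldsymbol\phi+\varepsilon_t$ be a causal stationary autoregression with $\mathbf x_t=(y_{t-1},\dots,y_{t-K})'$, and let $\widehat e_t$ be the least squares residuals. Under finite variance, $\sqrt T\,\widehat{\boldsymbol\rho}_{\widehat e}$ is asymptotically normal with covariance matrix
$$\boldsymbol\Sigma_\rho:=\mathbf I_H-\boldsymbol\Gamma\boldsymbol\Sigma_x^{-1}\boldsymbol\Gamma'/\sigma_\varepsilon^2,$$
where $\boldsymbol\Sigma_x=\operatorname{Var}(\mathbf x_t)$ and row $h$ of $\boldsymbol\Gamma$ is $\operatorname{Cov}(\mathbf x_t,\varepsilon_{t-h})'$; see HPZ, Section 4.2. This matrix depends only on $\boldsymbol\phi$, which defines it for every $F$.

Let $\widetilde{\boldsymbol\Sigma}_\rho$ be the plug-in estimator of HPZ. Their naive band has limits $\pm c_H/\sqrt T$. The corrected band based on $\widetilde{\boldsymbol\Sigma}_\rho$ has limits $\pm q_{1-\alpha}(\widetilde{\boldsymbol\Sigma}_\rho)\sqrt{\widetilde\sigma_{\rho,hh}/T}$.

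**Proposition 5.** *Let the autoregression satisfy Assumption 1. Then $\sqrt T\,\widehat{\boldsymbol\rho}_{\widehat e}$ is dominated by $\mathcal N(\mathbf 0,\boldsymbol\Sigma_\rho)$ along $\mathcal T_F$, and $\widetilde{\boldsymbol\Sigma}_\rho\stackrel p\to\boldsymbol\Sigma_\rho$. The naive band has asymptotic size at most $\alpha$ along $\mathcal T_F$. If $\boldsymbol\Sigma_\rho$ is positive definite, so has the corrected band.*

## 5 Conclusion

Under iid innovations, the tails of a distribution can invalidate the classical bands only at a negligible set of sample sizes. For the significance band of an observed series, this remains true precisely as long as its length is $o(\log T\log\log T)$.

The exceptional set depends on the distribution, so the results do not certify a particular sample size, and we have not evaluated the constant in Proposition 1. Under conditional heteroskedasticity the robust bands of HPZ are still needed. We leave open whether the same critical length governs confidence bands and bands for residuals.

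## Appendix A: Proofs

### A.1 Notation and Auxiliary Lemmas

In this subsection the $y_t$ are iid, and $C$ denotes absolute constants. Shift $F$ so that zero is a median. For large $N$ put
$$\mathcal W:=[N,N^{4/3}]\cap\mathbb N,\qquad p:=N^{-3/4},\qquad\bar H:=\lfloor(\log N)^2\rfloor.$$
Choose $q\ge0$ with $P(|y_t|>q)\le p\le P(|y_t|\ge q)$. Randomizing independently at ties, mark each observation as *large*, with probability $p$, or as *ordinary*. Large observations satisfy $|y_t|\ge q$ and ordinary ones $|y_t|\le q$.

Let $x_t:=y_t-E[y_t\mid\text{ordinary}]$. Since zero is a median, the subtracted constant has modulus at most $q/(2(1-p))\le2q/3$. Hence $|x_t|\ge q/3$ for large observations and $|x_t|\le2q$ for ordinary ones.

Let $w,w'$ be independent of each other and of the sample, with the law of an ordinary $x_t$. Set
$$\sigma^2:=Ew^2,\qquad v_t:=x_t\mathbb 1\{y_t\text{ large}\},\qquad D:=T\sigma^2+\sum_{t=1}^Tv_t^2.$$
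The laws of $w$ and $v_t$ are the same for all $T\in\mathcal W$.

Let $\Omega$ be the event that the number of large observations lies in $[Tp/2,2Tp]$ and any two of them are more than $2\bar H$ periods apart. Then $P(\Omega^c)\le C/(Tp)+2\bar HTp^2\to0$. Define
$$\xi_{t,h}:=\mathbb 1_\Omega\,\frac{\sqrt T\,x_tx_{t+h}}D,\qquad X_h:=\sum_{t=1}^{T-h}\xi_{t,h},\qquad h\le\bar H.$$
A star denotes conditioning on the marks and the $v_t$. Conditionally, $D$ and $\Omega$ are fixed, and the ordinary $x_t$ are iid with mean zero. Therefore
$$E_*\xi_{t,h}=0,\qquad\sum_tE_*\xi_{t,h}^2\le\frac{T(T\sigma^4+2\sigma^2\sum_tv_t^2)}{D^2}\le1.\tag{A.1}$$

**Lemma A.1.** *As $N\to\infty$, uniformly in $F$ and $T\in\mathcal W$,*
$$\sqrt T\,\widehat\rho_y(h)=\big(1+O_p(N^{-1/8})\big)X_h+O_p(N^{-1/12}),$$
*where the remainder bounds hold simultaneously for $h\le\bar H$.*

*Proof.* We work on $\Omega$. If $D=0$, all $x_t$ vanish and there is nothing to prove. The variable $\sum_tx_t^2-D$ has mean $-Tp\sigma^2$ and variance at most $4Tq^2\sigma^2$. Since
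$$D\ge T\sigma^2+Tpq^2/18\ge T\sqrt p\,q\sigma/3,$$
it follows that $\sum_tx_t^2=D\{1+O_p(p+(Tp)^{-1/2})\}$. Applying Cauchy–Schwarz to the large observations gives $T\bar x^2\le O_p(\sigma^2)+4pD=O_p(pD)$. Finally,
$$T\widehat\gamma_y(h)=\sum_{t\le T-h}x_tx_{t+h}-(T+h)\bar x^2+\bar x\Big(\sum_{t\le h}x_t+\sum_{t>T-h}x_t\Big),\tag{A.2}$$
and the last bracket has modulus at most $2(\bar H\sum_tx_t^2)^{1/2}$. After multiplication by $\sqrt T/D$, the last two terms are $O_p(\sqrt Tp+\sqrt{\bar Hp})=O_p(N^{-1/12})$. ∎

Put $\chi(x):=\min(x^4,1)$, so that $\chi(ax)\le a^4\chi(x)$ for $a\ge1$. For $0<\delta\le\min(1,r)$ define
$$\Lambda(r):=\max_{h\le\bar H}\sum_tE_*\chi(\xi_{t,h}/r),\qquad\beta(\delta,r):=\max_{h\le\bar H}\sum_tE_*\big[\min(\xi_{t,h}^2,r^2)\mathbb 1\{|\xi_{t,h}|>\delta\}\big].$$
Both depend on $T$, and $\beta\le1$ by (A.1).

**Lemma A.2.** *For every $F$,*
$$\sum_{T\in\mathcal W}\frac{E\Lambda(r)}T\le\frac C{r^2},\qquad\sum_{T\in\mathcal W}\frac{E\beta(\delta,r)}T\le C\log\frac{2r}\delta.$$

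*Proof.* If $\sigma=0$, all $\xi_{t,h}$ vanish. Otherwise rescale to $\sigma=1$. As $D\ge T$ and each large observation enters at most two products per lag,
$$\frac{E\Lambda(r)}T\le E\chi\Big(\frac{ww'}{r\sqrt T}\Big)+2E\chi\Big(\frac{\sqrt T\,v_1w}{rD}\Big).\tag{A.3}$$

Let $\ell(b):=1+E\min(v_1^2,b^2)$. Condition on $v_1=b\ne0$ and put $Y:=\sum_{t=2}^T\min(v_t^2/b^2,1)$. Then
$$D\ge T+b^2(1+Y),\qquad T\ell(b)\le T+b^2(1+EY).$$
Chernoff's inequality $P(Y\le EY/2)\le e^{-EY/8}$ yields
$$E\big[\max\{1,T\ell(b)/D\}^4\mid v_1=b\big]\le16+(1+EY)^4e^{-EY/8}\le C.$$
The last expectation in (A.3) is thus at most $CE\chi(\zeta/(r\sqrt T))$, where $\zeta:=v_1w/\ell(v_1)$.

The law of $\zeta$ does not depend on $T$, and it has a second moment whatever $F$ is. Indeed, $M(b):=E[v_1^2\mathbb 1\{|v_1|\le b\}]$ is nondecreasing and right-continuous with $\ell\ge1+M$, so
$$E\zeta^2\le\int_0^\infty\frac{dM(b)}{(1+M(b))^2}\le1.$$
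The first claim now follows from
$$\sum_{T\ge1}\chi(z/\sqrt T)\le\int_0^\infty\min(z^4/t^2,1)\,dt=2z^2.$$
The second follows from the first, because $\beta(\delta,r)\le4\sum_i(2^i\delta)^2\Lambda(2^i\delta)$, with the sum over $0\le i\le\log_2(r/\delta)$. ∎

Split off the small and the intermediate products,
$$g_{t,h}:=\xi_{t,h}\mathbb 1\{|\xi_{t,h}|\le\delta\},\qquad j_{t,h}:=\xi_{t,h}\mathbb 1\{\delta<|\xi_{t,h}|\le r\},$$
and put $G_h:=\sum_t(g_{t,h}-E_*g_{t,h})$ and $J_h:=\sum_t(j_{t,h}-E_*j_{t,h})$. For $H\le\bar H$ let $\mathbf G:=(G_1,\dots,G_H)'$. Let $\mathbf Z$ be conditionally independent of $\mathbf G$ and centred normal with the same conditional covariance matrix.

**Lemma A.3.** *Write $\Lambda=\Lambda(r)$ and $\beta=\beta(\delta,r)$.*

*(i) With conditional probability at least $1-H\Lambda$, it holds that $|X_h-G_h-J_h|\le\sqrt\Lambda$ for all $h\le H$.*

*(ii) $\operatorname{Var}_*G_h\le1+C\sqrt\beta$, and $|\operatorname{Cov}_*(G_h,G_{h'})|\le C\sqrt\beta$ for $h\ne h'$.*

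*(iii) $E_*J_h^4\le C(r^4\Lambda+\beta^2)$ and $E_*[J_h^2G_h^6]\le C\beta$.*

*(iv) If the third partial derivatives of a smooth function $f$ are bounded by $M$, then $|E_*f(\mathbf G)-E_*f(\mathbf Z)|\le CMH^3\delta$.*

*Proof.* (i) Some $|\xi_{t,h}|$ with $h\le H$ exceeds $r$ with probability at most $H\Lambda$. If none does, the difference equals $-\sum_tE_*[\xi_{t,h}\mathbb 1\{|\xi_{t,h}|>r\}]$. Apply Cauchy–Schwarz and (A.1).

(ii) Products without a common time index are conditionally independent. Two distinct products $\xi,\xi'$ with a common index involve three observations, of which at most one is large on $\Omega$. One product, say $\xi'$, therefore has an ordinary factor that does not occur in the other. Hence $\operatorname{Cov}_*(g,\xi')=0$, and
$$|\operatorname{Cov}_*(g,g')|\le2\delta\,E_*\big[|\xi'|\mathbb 1\{|\xi'|>\delta\}\big].$$
A product meets at most four products of any given lag. The claim follows from (A.1) and
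$$\delta\sum_tE_*\big[|\xi_{t,h}|\mathbb 1\{|\xi_{t,h}|>\delta\}\big]\le\Big(\delta^2\sum_tP_*(|\xi_{t,h}|>\delta)\Big)^{1/2}\le\sqrt\beta.$$

(iii) Expand the moments into cumulants. A joint cumulant of summands vanishes unless they are connected through common indices. At a fixed lag, each summand belongs to a bounded number of connected tuples of length at most eight. The second and fourth cumulants of $J_h$ are thus bounded by $C\beta$ and $Cr^4\Lambda$, which gives the first bound.

For the second, bound all surplus factors $g-E_*g$ by $2\delta\le2$. A cumulant of order between two and eight is then bounded in modulus by

- $C\sum_tE_*g_{t,h}^2\le C$ if it contains no copy of $J_h$,
- $C\delta\sum_tE_*|j_{t,h}|\le C\beta$ if it contains one,
- $C\sum_tE_*j_{t,h}^2\le C\beta$ if it contains two.

First-order cumulants vanish, and $\beta\le1$.

(iv) This is the usual Stein expansion under local dependence. Number the centred summands as $\bar g_i$, with lags $h(i)$. Let $A_i$ index the at most $4H$ summands that share a time index with $\bar g_i$, including itself. For $\mathbf W_s:=\sqrt s\,\mathbf G+\sqrt{1-s}\,\mathbf Z$, normal integration by parts gives
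$$2\frac d{ds}E_*f(\mathbf W_s)=\sum_i\Big\{\frac{E_*[\bar g_i\,\partial_{h(i)}f(\mathbf W_s)]}{\sqrt s}-\sum_{k\in A_i}E_*[\bar g_i\bar g_k]\,E_*\partial_{h(i)}\partial_{h(k)}f(\mathbf W_s)\Big\}.$$
Expand the first derivative around $\mathbf W_s$ with the summands in $A_i$ removed. The constant term has mean zero. In the linear term with index $k$, also remove $A_k$, factor the expectation by independence, and restore the removed summands. The result cancels the second term.

The errors are bounded by $CM$ times the sum of $E_*|\bar g_i\bar g_k\bar g_l|+E_*|\bar g_i\bar g_k|\,E_*|\bar g_l|$ over $i$, $k\in A_i$ and $l\in A_i\cup A_k$. By Hölder's inequality and (A.1), this is at most $CMH^2\sum_iE_*|\bar g_i|^3\le CMH^3\delta$. Integrate over $s\in(0,1)$. ∎

### A.2 Proof of Proposition 1 and Corollary 1

Constants may now depend on $\alpha$. Three windows of the form $\mathcal W$ cover $[N,N^2]$, so it suffices to treat one. Since $m(\mathcal W)\le1+\log N$, we may assume that $N$ is large and $H\le\bar H$.

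Write $c=c_H$. Then $c^2$ lies between two positive multiples of $\log(2H)$, and $2H\bar\Phi(c)\le-\log(1-\alpha)$. For a small constant $\kappa>0$ set
$$\eta:=\kappa/c,\qquad\delta:=\kappa(\eta/H)^3,\qquad r:=c,\qquad\Delta_H:=H\Lambda(c)+H\beta(\delta,c)/c^4.$$
As $\log(2c/\delta)\le C_\kappa c^2$, Lemma A.2 gives
$$\sum_{T\in\mathcal W}\frac{E\Delta_H}T\le C_\kappa\frac H{c^2}.\tag{A.4}$$
Moreover, $\Delta_{H'}\le C\Delta_H$ for $H'\le H$. Indeed, $\beta$ does not increase when $H$ is replaced by $H'$, while $\Lambda(c_{H'})\le(c/c_{H'})^4\Lambda(c)$ and $H'/c_{H'}^4\le CH/c^4$.

We claim that
$$P_*\Big(\max_{h\le H}|X_h|>c-\eta\Big)\le\alpha+C\kappa\qquad\text{on }\{\Delta_H\le\kappa^3\}.\tag{A.5}$$
For small $\kappa$ we have $\sqrt\Lambda\le\eta\le c/8$ and $c^2\sqrt\beta\le C\kappa$ on this event. By Lemma A.3(i), up to probability $\kappa^3$, the event in (A.5) implies $|G_h+J_h|>c-2\eta$ for some $h$. One of the following then holds for that $h$:
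$$|J_h|>c/4;\qquad|J_h|>\eta\ \text{ and }\ |G_h|>c/2;\qquad|G_h|>c-3\eta.$$
By Lemma A.3(iii), the first two alternatives have total probability at most
$$CH\Big(\Lambda+\frac{\beta^2}{c^4}\Big)+\frac{CH\beta}{\eta^2c^6}\le C\kappa.$$

For the third, apply Lemma A.3(iv) to a product of smooth cutoffs that equal one on $[-c+4\eta,c-4\eta]$ and vanish outside $[-c+3\eta,c-3\eta]$. Here $M\le C\eta^{-3}$, so the error is at most $C\kappa$. Lemma A.3(ii) and Šidák's inequality give
$$P_*\Big(\max_h|Z_h|>c-4\eta\Big)\le1-\big(1-2\bar\Phi(c')\big)^H\le\alpha+2H\big(\bar\Phi(c')-\bar\Phi(c)\big),$$
where $c':=(c-4\eta)(1+C\sqrt\beta)^{-1/2}\ge c-C\kappa/c$. The normal hazard rate at $x\ge0$ is at most $x+1$, so $\bar\Phi(c')\le e^{C\kappa}\bar\Phi(c)$. This proves (A.5).

Since $cN^{-1/12}=o(\eta)$, Lemma A.1, (A.5) for each $H'\le H$, and Markov's inequality yield
$$\max_{H'\le H}R_F(T,H')\le\alpha+C\kappa+C\kappa^{-3}E\Delta_H+o(1),$$
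uniformly in $F$, $T\in\mathcal W$ and $H\le\bar H$. Choose $\kappa$ with $C\kappa\le\epsilon/3$. For large $N$, the left side can exceed $\alpha+\epsilon$ only if $E\Delta_H\ge\epsilon\kappa^3/(3C)$. Proposition 1 follows from (A.4).

For Corollary 1, sum over the intervals $[2^{2^i},2^{2^{i+1}}]$. For fixed $H$ each contributes $O(1)$, which proves (i). In (ii) the $i$th contributes $o(2^i)$, so $S_k:=\{T:R_F(T,H_T)>\alpha+1/k\}$ is negligible for every $k$. Choose increasing $n_k$ with $m(S_k\cap[1,N])\le k^{-1}\log N$ for all $N\ge n_k$. As the $S_k$ increase, $\bigcup_k\big(S_k\cap[n_k,n_{k+1})\big)$ is negligible, and its complement has the required property. ∎

### A.3 Proof of Proposition 2

We build $F$ from widely separated layers, a device that goes back to Doeblin (1940). An observation belongs to layer $n\ge1$ with probability $p_n$ and then equals
$$y_t=\pm M_n\exp\{\min(U_t,W_n)/2\},$$
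with an independent fair sign and a standard exponential $U_t$. Layer $0$ has probability $1/2$ and values $\pm1$ with a fair sign. The remaining mass is at zero.

Let $\sigma_n^2$ be the variance when all layers above $n$ are set to zero. Layer $n$ contributes $p_nM_n^2(1+W_n)$, and we choose $M_n$ to make this a prescribed share $d_n$ of $\sigma_n^2$.

We consider sets $I_n$ of sample sizes on which $T\sum_{k>n}p_k\to0$, so that the higher layers may be set to zero. In all cases below, $y_t^2/(T\sigma_n^2)$ is then bounded by a null sequence. Chebyshev's inequality and (A.2) give, simultaneously for $h\le\lceil(\log T)^3\rceil$,
$$\sqrt T\,\widehat\rho_y(h)=(1+o_p(1))Y_h+o_p(1),\qquad Y_h:=\frac1{\sigma_n^2\sqrt T}\sum_ty_ty_{t+h}.\tag{A.6}$$

*Parts (i) and (ii).* Write $c=c_{H_T}\to\infty$ and $H^\circ:=\min\{H_T,\lceil(\log T)^3\rceil\}$. Then $c^2\le C\log T$ and $H^\circ/c^2\to\infty$. For (i) take
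$$d_n=2^{-n},\qquad W_n=1,\qquad I_n=\{N_n\}.$$
The variance is finite because $\sigma_n^2=\sigma_{n-1}^2/(1-d_n)$.

In (ii) there are $\theta>0$ and infinitely many $N$ such that $H^\circ/c^2\ge\theta\log N$ for all $T\ge N$. Choose the $N_n$ among them, fix $\kappa\in(0,1/10]$, and take
$$d_n=1/2,\qquad W_n=\kappa\log N_n,\qquad I_n=[N_n,N_ne^{W_n/4}]\cap\mathbb N.$$

In both cases define $z=z(T)$ by
$$e^z=9c^2Tp_n^2(1+W_n)^2/d_n^2,$$
and fix $p_n$ by $z(N_n)=W_n/2$. If $N_n$ grows fast enough, then $N_n^{-0.51}\le p_n\le N_n^{-0.475}$, $\sum_np_n\le1/2$, and the higher layers can be ignored. For $T\in I_n$ we also have $W_n/2\le z<W_n$, $T\le N_n^{1.025}$ and $y_t^2/\sigma_n^2\le N_n^{0.61}$.

Let $A_{t,h}$ be the event that $y_t$ and $y_{t+h}$ lie in layer $n$ and $U_t+U_{t+h}>z$. On this event, their product contributes more than $3c$ in modulus to $Y_h$. Its probability is $p_n^2(1+z)e^{-z}$. The number of these events with $h\le H^\circ$ therefore has mean
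$$\nu\ge\frac{d_n^2H^\circ}{20c^2(1+W_n)}$$
and variance at most $\nu+4T(H^\circ)^2p_n^3=\nu+o(1)$.

Given $A_{t,h}$, the other summands of $Y_h$ are uncorrelated because of the signs, and their second moments add up to at most $3$. Call an event that occurs *spoiled* if these summands have a sum exceeding $c$ in modulus. The expected number of spoiled events is at most $3\nu/c^2$.

With probability at least $1-4/\nu-6/c^2-o(1)$, more than $\nu/2$ events occur and fewer than $\nu/2$ are spoiled. Then some $|Y_h|$ exceeds $2c$. By (A.6), $R_F(T,H_T)\ge1-4/\nu-o(1)$.

In (i), fast growth of $N_n$ gives $\nu\to\infty$. In (ii), eventually $\nu\ge\theta/(100\kappa)$, which exceeds $8/\epsilon$ for small $\kappa$. Finally, $m(I_n)\sim(\kappa/4)\log N_n$, so $\bigcup_nI_n$ is not negligible.

*Part (iii).* Take $N_n=2^{3^n}$, $p_n=(0.12/N_n)^{1/2}$, $W_n=0$, $d_n\to1$ and $I_n=[N_n/2,N_n]\cap\mathbb N$. Then $\lambda:=Tp_n^2\in[0.06,0.12]$. The products involving a lower layer contribute variance at most $2(1-d_n)\to0$ to $Y_h$. Each product from layer $n$ contributes $\pm d_n\lambda^{-1/2}$, and $\lambda^{-1/2}>2.88>c_{25}$. Up to probability $o(1)$, the band thus rejects whenever some lag has an odd number of such products.

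By Arratia, Goldstein and Gordon (1989, Theorem 2), an array of locally dependent indicators is close in total variation to independent Poisson variables with the same means. The distance is at most a constant times the sum, over neighbouring indicators, of the products of their probabilities and of the joint probabilities of distinct ones. Here this sum is $O(Tp_n^3)\to0$. Hence, for $T\in I_n$,
$$R_F(T,25)\ge1-\Big(\frac{1+e^{-0.12}}2\Big)^{25}-o(1)\ge0.76-o(1).$$
Since $m(I_n)\to\log2$ and $\log\log N_n\sim n\log3$, the claim follows. ∎

### A.4 Proof of Proposition 3

Partition the large integers into consecutive windows $[N,N^{4/3})$. In each, take $r=1$ and $\delta=1/\log N$, and let $\mathcal T_F$ contain those $T$ with $E\beta\le(\log N)^{-1/2}$. This does not involve $H$. By Lemma A.2, the discarded part of a window has weight $O(\sqrt{\log N}\log\log N)$. As $\log N$ grows geometrically from window to window, the discarded set is negligible.

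Along $\mathcal T_F$ we have $\beta\stackrel p\to0$ and $\Lambda(1)\le\beta+\delta^2\stackrel p\to0$. Lemmas A.1 and A.3 give $\sqrt T\,\widehat{\boldsymbol\rho}_y=\mathbf G+o_p(1)$. By Lemma A.3(ii), every subsequence has a further subsequence along which $\operatorname{Var}_*\mathbf G$ converges in distribution to a random diagonal matrix $\boldsymbol\Sigma$ with entries in $[0,1]$. Lemma A.3(iv), applied to sines and cosines, shows that $\mathbf G$ then converges to the corresponding mixture of the laws $\mathcal N(\mathbf 0,\boldsymbol\Sigma)$. The portmanteau theorem and Anderson's inequality complete the proof. ∎

### A.5 Proof of Proposition 4

Let $s^2:=\widehat\gamma_\varepsilon(0)$, $r_k:=\widehat\rho_\varepsilon(|k|)$ and $u_t:=(\varepsilon_t-\bar\varepsilon)\mathbb 1\{1\le t\le T\}$. Nondegeneracy gives $1/s=O_p(1)$. The sample mean is within $s$ of a sample median, so $\bar\varepsilon=O_p(s)$. Exchangeability gives $E(u_t/s)^2\le1$ and, as in Dufour and Roy (1985),
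$$Er_k^2\le C/T\qquad\text{for all }k\ge1.\tag{A.7}$$
To see (A.7), put $\tilde u_t:=u_t/(s\sqrt T)$. The identities $\sum_t\tilde u_t=0$ and $\sum_t\tilde u_t^2=1$ show that the means of $\tilde u_1^2\tilde u_2^2$, $\tilde u_1^2\tilde u_2\tilde u_3$ and $\tilde u_1\tilde u_2\tilde u_3\tilde u_4$ are $O(T^{-2})$, $O(T^{-3})$ and $O(T^{-4})$. Now expand $r_k^2$.

For $t\in\mathbb Z$ let $y_t^\circ:=\sum_j\psi_ju_{t-j}$. Then $E(y_t^\circ/s)^2\le C$, $\sum_ty_t^\circ=0$ and
$$\sum_ty_t^\circ y_{t+h}^\circ=Ts^2\sum_{k\in\mathbb Z}\gamma(h-k)r_k.$$
Put $Q:=\sum_{j\ge0}\tau^j(|\varepsilon_{-j}-\bar\varepsilon|+|u_{T-j}|)$, which is $O_p(s)$ by the logarithmic moment. For $1\le t\le T$, the variable $y_t^\circ$ differs from $y_t-\mu-\bar\varepsilon\sum_j\psi_j$ by at most $CQ\tau^t$. For $t>T$ we have $|y_t^\circ|\le CQ\tau^{t-T}$. Subtracting sample means gives
$$\big|(y_t-\bar y)\mathbb 1\{1\le t\le T\}-y_t^\circ\big|\le CQ\big(\tau^{|t|}+\tau^{|t-T|}+T^{-1}\mathbb 1\{1\le t\le T\}\big).$$
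The weights in the last bracket have a bounded sum. Consequently,
$$\Big|\frac{\widehat\gamma_y(h)}{s^2}-\sum_k\gamma(h-k)r_k\Big|\le O_p(T^{-1})\,\zeta_h,\qquad\sup_hE\zeta_h^2\le C,\tag{A.8}$$
where the $O_p$ factor does not depend on $h$. Together with (A.7), this implies
$$\sqrt T(\widehat{\boldsymbol\rho}_y-\boldsymbol\rho)=\sum_{k\ge1}\mathbf a_k\sqrt T\,r_k+o_p(1).$$
By Proposition 3 and Anderson's inequality, the sum over $k\le n$ is dominated by $\mathcal N(\mathbf 0,\mathbf B)$. By (A.7), the rest has $L^2$ norm at most $C\sum_{k>n}\|\mathbf a_k\|$. Shrinking $A$ as in Section 2 and letting $n\to\infty$ proves domination.

Equations (A.7) and (A.8) also give $\sum_{k\le L}(\widehat\rho_y(k)-\rho(k))^2=O_p(L/T)$. The tapered sample autocorrelations therefore converge to $\rho$ in $\ell^2$, in probability. Bartlett's formula is continuous on $\ell^2$, so $\widehat{\mathbf B}\stackrel p\to\mathbf B$.

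For $\mathbf x\neq\mathbf 0$, Parseval's identity shows that $\mathbf x'\mathbf B\mathbf x$ is a positive multiple of
$$\int_{-\pi}^\pi\Big\{\sum_hx_h(\cos h\omega-\rho(h))\Big\}^2\Big|\sum_j\psi_je^{ij\omega}\Big|^4d\omega>0.$$
Hence the scaled half-widths of $CB$ converge to those of a rectangle with $\mathcal N(\mathbf 0,\mathbf B)$-probability $1-\alpha$, and coverage follows from domination. ∎

### A.6 Proof of Proposition 5

Keep $s$ as above. Each $y_t$ is $O_p(1)$ by stationarity, and $\bar y=O_p(s)$. Changing a bounded number of terms at the ends of a centred sample cross-moment of lagged $y_t$ thus changes it by $O_p(s^2/T)$.

The least squares slopes and the residual autocorrelations are scale-invariant rational functions of such cross-moments. By (A.8), these cross-moments divided by $s^2$ converge to their population values under standard normal innovations, where no denominator vanishes. Therefore
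$$\widehat{\boldsymbol\rho}_{\widehat e}=\mathbf f\big(\widehat\rho_y(1),\dots,\widehat\rho_y(H+K)\big)+O_p(T^{-1}),$$
where $\mathbf f$ does not depend on $F$, is smooth near the true autocorrelations and vanishes at them.

Let $\mathbf M$ be its Jacobian there. By Proposition 4 with $H+K$ lags, $\sqrt T\,\widehat{\boldsymbol\rho}_{\widehat e}$ is dominated by $\mathcal N(\mathbf 0,\mathbf{MBM}')$ along $\mathcal T_F$. Both $\mathbf{MBM}'$ and $\boldsymbol\Sigma_\rho$ are the asymptotic covariance matrix under normal innovations, so they coincide.

The matrix $\widetilde{\boldsymbol\Sigma}_\rho$ is also a scale-invariant function of sample cross-moments. Centring $\mathbf x_t$ in the estimator of $\boldsymbol\Gamma$ changes it by $O_p(s^2/T)$, because the residuals sum to zero. Hence $\widetilde{\boldsymbol\Sigma}_\rho\stackrel p\to\boldsymbol\Sigma_\rho$, which gives the claim for the corrected band. For the naive band, apply Anderson's inequality, noting that $\mathbf I_H-\boldsymbol\Sigma_\rho$ is positive semidefinite. ∎
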